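# A Short Proof of Whittle-Indexability for the Relaxed Cow Path Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Temple and Frazzoli proved that a relaxation of the Cow Path Problem (CPP) is Whittle-indexable, and gave a formula for its index. This paper derives both results from one inequality: dividing a search into stages never lowers the sum of its costs. The proof uses no value function, and no case analysis of whether an optimum is attained. As in the original theorem, the states considered are those with some probability left beyond the frontier. The prior is otherwise arbitrary.**

## I. Introduction

In the Cow Path Problem (CPP), agents look for a goal on several paths that meet only at an origin, and they detect the goal only by reaching it. The problem is usually studied through its competitive ratio [2]. When a prior on the goal location is available, one can instead try to minimize the expected distance travelled [6].

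Temple and Frazzoli [11] took the second approach and treated each path as an arm of a bandit. Their main result is that a relaxed CPP is Whittle-indexable [11, Theorem 3.6], with an explicit index [11, Corollary 3.7]. Temple's thesis [10] extends the index heuristic to other search problems.

The proof in [11], the only one we have seen, works with the optimal value function. It expands Bellman's equation over two stages and argues by contradiction that the continuation value vanishes at a maximizer. It then identifies the optimal action in four cases: the infimum defining the index is attained, or it is approached at infinity, at an interior point, or at the frontier.

This paper replaces those steps with a term-by-term comparison of costs (Lemma 3.2), in which the subsidy does not appear. Indexability and the index formula then follow together. No outside result is used.

### A. Problem Statement

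There are $m$ rays and $k<m$ agents, who pay one unit per unit of distance. Indexability is a condition on each path separately, so we fix one path.

Let $F(y)$ be the prior probability that the goal is on this path within distance $y$ of the origin, and write $F(y,z)=F(y)-F(z)$. The prior need not have a density or a finite mean. An integral from $z$ to $y$ is taken over $(z,y]$.

### B. Belief-state representation

The state of the path is $s=(a,z)$. The *frontier* $z\ge 0$ is the distance already explored. The flag $a\in\{0,1\}$ equals $1$ when an agent is at the frontier. We consider the states in which something remains to be found:

$$S=\{(a,z): F(y,z)>0\text{ for some }y>z\}.$$

The same assumption is made in [11, Lemma 3.2 and its proof]. It is necessary, because no payment for success can justify a search that cannot succeed. A search started in $S$ is allowed to leave $S$.

## II. Bandit Problems

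Gittins [4] solved the discounted multi-armed bandit problem with an index, defined as an optimal ratio over stopping rules. Whittle [13] extended the index, as a heuristic, to restless bandits. For discounted bandits with discrete states and switching costs, indices and indexability are treated in [1], [5], [8].

### A. Whittle's index heuristic

In the *subsidy-$\gamma$ problem*, an agent on a single path is paid $\gamma$ for finding a goal. It may search (the active action) or stop (the passive action).

*Definition 2.1:* Let $\Pi(\gamma)\subseteq S$ be the set of states in which the active action is optimal. The path is *indexable* if $\Pi(\gamma)$ is nondecreasing in $\gamma$, is empty for all sufficiently small $\gamma$, and has union $S$. The problem is indexable if every path is. The *Whittle index* of $s$ is

$$\inf\{\gamma : s\in\Pi(\gamma)\}. \tag{II.1}$$

We will use the standard observation that the profit of a fixed policy is affine in $\gamma$. It underlies Weber's fair charge [12] and the *grade* of Dumitriu, Tetali and Winkler [3], which is the break-even prize for driving a Markov chain to a target. See [7] for grades with switching costs and [9] for general state spaces.

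The idea of merging consecutive stages of a search comes from [11, Lemma 3.4]. What we add is to merge their costs directly, along every run of every policy.

### B. Relaxation

With exactly one goal, an unsuccessful search rescales the remaining probabilities on every path. The relaxation of [11] removes this coupling by setting the normalizing factor to one. A search from $z$ to $y$ then succeeds with probability $F(y,z)$, whatever happened earlier. Throughout, "relaxed CPP" means the model specified by [11, Equations III.1 and III.4], which we restate next.

## III. Indexability

We first describe the costs and rewards. We then bound the cost of an arbitrary policy from below, which gives the theorem.

### A. Switching Costs

An active action in state $s=(a,z)$ is a *sweep* to a new frontier $y>z$. Its cost is

$$c(s,y)=2(1-a)z+\int_z^y\chi\,dF(\chi)+2\bigl(1-F(y,z)\bigr)(y-z). \tag{III.1}$$

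The first term is the switching cost, which charges an inactive path for the round trip to its frontier.

*Remark 3.1:* Every sweep has positive cost. The last term of Equation III.1 is positive unless $F(y,z)=1$, and in that case the integral is positive.

### B. Subsidy Scheme

A sweep has reward $\gamma F(y,z)-c(s,y)$. It ends the search with probability $F(y,z)$, and otherwise leads to the state $(1,y)$. Stopping has reward zero, and there is no discounting.

A *searching policy* is any policy that begins with a sweep. It may be randomized, depend on the history, and make infinitely many sweeps. On a run of such a policy $\pi$, let $z=z_0<z_1<\cdots$ be the frontiers chosen. Let $c_j$ be the cost of sweep $j$ and let $p_j=F(z_j,z_{j-1})$. Summing over the sweeps made, define

$$P(\pi)=\mathbb E\sum_j p_j\in[0,1],\qquad C(\pi)=\mathbb E\sum_j c_j\in(0,\infty].$$

The expected total reward, or *profit*, of $\pi$ is $\gamma P(\pi)-C(\pi)$. The active action is optimal when some searching policy does at least as well as stopping, so

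$$\Pi(\gamma)=\{s\in S:\ \gamma P(\pi)\ge C(\pi)\text{ for some searching policy }\pi\text{ from }s\}.$$

Remark 3.5 covers the convention under which breaking even in a limit also counts.

For $s\in S$, the index proposed in [11] is

$$\gamma^*(s)=\inf_{y>z:\ F(y,z)>0}\ \frac{c(s,y)}{F(y,z)}\ \in[0,\infty). \tag{III.2}$$

This formula involves only single sweeps. The lemma shows that no other policy has a better ratio.

*Lemma 3.2:* Every searching policy $\pi$ from $s\in S$ satisfies $C(\pi)\ge\gamma^*(s)P(\pi)$.

*Proof:* Consider the first $n\ge1$ sweeps of a run. Only the first can pay a switching cost. Also $p_j\le p_1+\dots+p_n=F(z_n,z)$ for each $j\le n$. Hence

$$
\begin{aligned}
\sum_{j=1}^n c_j&=2(1-a)z+\int_z^{z_n}\chi\,dF(\chi)+2\sum_{j=1}^n(1-p_j)(z_j-z_{j-1})\\
&\ge c(s,z_n)\ \ge\ \gamma^*(s)\sum_{j=1}^n p_j .
\end{aligned}
\tag{III.3}
$$

Let $n$ increase to the number of sweeps in the run, finite or infinite, and take expectations. ■

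*Theorem 3.3:* For every prior, the relaxed CPP, with state space $S$ on each path, is indexable. Moreover,

$$\{s\in S:\gamma^*(s)<\gamma\}\ \subseteq\ \Pi(\gamma)\ \subseteq\ \{s\in S:\gamma^*(s)\le\gamma\}. \tag{III.4}$$

*Proof:* If $\gamma^*(s)<\gamma$, then $c(s,y)<\gamma F(y,z)$ for some $y$. Sweeping to $y$ and stopping has positive profit, so $s\in\Pi(\gamma)$.

If $s\in\Pi(\gamma)$, then $\gamma P(\pi)\ge C(\pi)>0$ for some $\pi$. Thus $P(\pi)>0$, and Lemma 3.2 gives $\gamma\ge\gamma^*(s)$. This proves Equation III.4.

For $\gamma<\gamma'$, it follows that $\Pi(\gamma)\subseteq\{\gamma^*<\gamma'\}\subseteq\Pi(\gamma')$. Since $0\le\gamma^*<\infty$ on $S$, the sets $\Pi(\gamma)$ are empty for $\gamma<0$ and have union $S$. ■

*Corollary 3.4:* The Whittle index of $s\in S$ is $\gamma^*(s)$.

*Proof:* By Equation III.4, the set in Equation II.1 contains every subsidy above $\gamma^*(s)$ and none below it. ■

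The proof is now complete. The next two remarks relate it to other ways of saying that the active action is optimal.

*Remark 3.5 (Ties):* In [11], a search that breaks even only in a limit also counts as optimal. To include this, add $s$ to $\Pi(\gamma)$ whenever the profit per unit of success probability, $\gamma-C/P$, tends to zero along some sequence of searching policies with $P>0$.

Lemma 3.2 rules this out for $\gamma<\gamma^*(s)$. Equation III.2 supplies such a sequence for $\gamma=\gamma^*(s)$. The enlarged set is therefore exactly $\{s\in S:\gamma^*(s)\le\gamma\}$, which is the description in [11, Lemma 3.5]. It satisfies Equation III.4, so the theorem and corollary hold for it too.

*Remark 3.6 (Optimal policies):* We did not need an optimal policy to exist. One does exist if $F$ is continuous and the path carries total probability less than one.

To see this, put $g(y)=\gamma F(y,z)-c(s,y)$. By the first inequality in Equation III.3, no searching policy earns more than $\sup g$. The function $g$ is continuous, has a nonpositive limit at $z$, and tends to $-\infty$ as $y\to\infty$. A positive supremum is therefore attained by a single sweep, and otherwise the optimal value is zero. In both cases, $s\in\Pi(\gamma)$ (without the enlargement of Remark 3.5) exactly when some optimal policy begins with a sweep.

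## IV. Examples

### A. Toy example

Suppose the path carries one impulse of mass $p>0$ at distance $d>0$, and let $s=(0,0)$. For $y\ge d$, the ratio in Equation III.2 is $d+2(1-p)y/p$. Hence $\gamma^*(s)=d(2-p)/p$. Taking $d=1$ and $p=1/2$ recovers the index $3$ computed in [11, Section IV-A].

### B. Continuous example

The two conventions for ties can differ. Let $F(y)=y/(2+2y)$ and $s=(0,0)$. Then

$$\frac{c(s,y)}{F(y)}=4+2y+\frac1{F(y)}\int_0^y\chi\,dF(\chi).$$

The last term lies between $0$ and $y$, so $\gamma^*(s)=4$ and the infimum is not attained.

At $\gamma=4$, Equation III.3 bounds the reward of the first $n$ sweeps by $-2z_nF(z_n)\le-2z_1F(z_1)<0$. Every searching policy therefore makes a loss, and $s$ is active at this subsidy only under the convention of Remark 3.5. Its index is $4$ under both conventions.

## V. Conclusion

In the relaxed CPP, consecutive sweeps cost at least as much in total as one sweep over the same ground, and they cover the same prior mass. No policy can therefore improve on the ratio in Equation III.2. For every prior, this gives indexability and the index formula on the states where probability remains. As in [11], the theorem concerns the relaxed model, and it does not bound the sub-optimality of the index policy in the original problem.
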